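\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\GoF}{\mathrm{GoF}}

\title{Exact goodness-of-fit tests and the number of blocks in latent position networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of blocks in a Poisson stochastic blockmodel (SBM) can be selected as the smallest $k$ for which some $k$-block assignment passes the exact conditional chi-square test. We determine the order of this number, $k^*$, when the $n$ nodes have no blocks but have positions in a latent space of dimension $d$. For a generic smooth positive kernel there are two critical dimensions. If $d<4$, then $k^*$ has order $n^{2d/(d+4)}$. If $4\le d\le 8$, then $n-k^*$ has order $n^{2-d/4}$. If $d>8$, then with high probability the test rejects every assignment that places two nodes in the same block. The upper and lower bounds match up to constants, and the lower bounds also apply to plug-in and partial-Bayes $p$-values, whatever the estimator or prior. For assignments chosen without looking at the tested edges we find a different threshold, whose first critical dimension is two.
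\end{abstract}

\section{Introduction}

Stochastic blockmodels are routinely fitted to networks whose nodes are not believed to come in finitely many types. The usual justification is approximation. If nodes have continuous latent positions, as in \citet{Hoff}, then grouping nearby nodes gives a histogram of the network, which improves as the number of blocks grows \citep{Olhede,Gao}. A goodness-of-fit test asks for more than a good approximation: the remaining error must be indistinguishable from sampling noise.

Exact conditional tests for blockmodels were developed by \citet{Karwa} and extended to valued networks by \citet{ABKOP}. The latter authors propose to select the smallest number of blocks that is not rejected. In their Section~8 they single out the least $k$, denoted $k^*$, for which the largest $p$-value over $k$-block assignments clears the threshold. This number always exists, because the assignment with $n$ blocks has $p$-value one. On two ecological networks with $51$ and $154$ nodes, their sequential test selects $10$ and $22$ blocks, where \citet{Mariadassou} had selected $7$ and $9$.

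\emph{We ask what $k^*$ measures when the network has no blocks.}
Existing power results concern the rejection of a given misspecified model. \citet{Lei} proves power against finer blockmodels and certain degree-corrected ones, \citet{Jin} compare members of the blockmodel family, and \citet{ZhangAmini} prove that a related chi-square test is consistent against latent-variable models with community structure. To our knowledge, the number of blocks at which rejection stops has not been determined. Finding it requires control of all assignments at once, including those with tiny blocks and those tailored to the noise.

\emph{The answer is governed by the latent dimension.}
For a generic kernel on a $d$-dimensional latent space, the orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}
\hline
$d$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & $\ge 9$\\ \hline
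$k^*$ & $n^{2/5}$ & $n^{2/3}$ & $n^{6/7}$ & $n$ & $n$ & $n$ & $n$ & $n$ & $n$\\ \hline
$n-k^*$ & $n$ & $n$ & $n$ & $n$ & $n^{3/4}$ & $n^{1/2}$ & $n^{1/4}$ & $O_p(1)$ & $0$\\ \hline
\end{tabular}
\end{center}
Thus degree heterogeneity alone, the simplest case of $d=1$, forces order $n^{2/5}$ blocks. Above dimension four, an accepted assignment leaves almost every node in a block of its own. Above dimension eight, only the saturated model is accepted.

\emph{Our contributions.}
Section~\ref{sec:model} defines the model and states this result as Theorem~\ref{thm:main}. Section~\ref{sec:stat} proves a lower-tail inequality for the test statistic that holds for all block sizes. Section~\ref{sec:power} uses it to bound the expected number of accepted assignments, which gives the lower bound on $k^*$ in every dimension. Section~\ref{sec:pass} constructs accepted assignments of matching size. Section~\ref{sec:external} measures the effect of using the data twice. For example, when $d=1$, an assignment chosen without seeing the tested edges needs order $n^{3/5}$ blocks, even if the latent positions are known. Section~\ref{sec:discussion} discusses interpretation and open questions.

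\section{Blockmodel tests for latent position networks}\label{sec:model}

\subsection{Poisson latent position models}

Let $Q=[0,1]^{d_0}$, and let $\mu$ be a probability measure with support $\Xcal\subseteq Q$. We say that $\mu$ has \emph{dimension} $d>0$ if, for some constants $c,C>0$,
\begin{equation}\label{eq:dim}
c\,r^d\le \mu\{y:|y-x|\le r\}\le C\,r^d\qquad\text{for all }x\in\Xcal,\ 0<r\le1.
\end{equation}
Examples are densities bounded above and below on a $d$-dimensional cube or sphere. The number $d$ need not be an integer.

\begin{defn}[Poisson latent position model]
A \emph{kernel} is a symmetric, strictly positive function $W\in C^1(Q\times Q)$. Let $X=(X_1,\dots,X_n)$ be i.i.d.\ with law $\mu$. Given $X$, the counts $G_{uv}=G_{vu}$, $u<v$, are independent Poisson variables with means $\lambda_{uv}=W(X_u,X_v)$. We set $G_{uu}=\lambda_{uu}=0$, and write $\lambda_-$ and $\lambda_+$ for the minimum and maximum of $W$.
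\end{defn}

The kernel must make the positions visible: a constant kernel gives a one-block SBM in every dimension. We express this through normalized walk counts,
\[
\phi_0=1,\qquad \phi_{l+1}(x)=\int W(x,y)\phi_l(y)\,\mu(dy).
\]

\begin{defn}
The kernel $W$ is \emph{separating} if there are $L\ge1$ and $c>0$ such that
\begin{equation}\label{eq:sep}
\sum_{l=1}^L(\phi_l(x)-\phi_l(y))^2\ge c\,|x-y|^2\qquad\text{for all }x,y\in\Xcal.
\end{equation}
\end{defn}

\begin{prop}
For every $\mu$, the separating kernels are open and dense among all kernels in the $C^1$ topology.
\end{prop}

\begin{proof}
Each map $W\mapsto\phi_l$ is continuous into $C^1(Q)$, which gives openness.

For density, we may assume by approximation that $W$ is a polynomial of degree at most $e\ge1$ in each argument. Let $V\subset L^2(\mu)$ consist of the restrictions to $\Xcal$ of polynomials of degree at most $e$. Choose polynomials $f_1,\dots,f_N$ that restrict to an orthonormal basis of $V$. The integral operator of $W$ is self-adjoint on $V$, and adding $\sum_{a,b}\epsilon_{ab}f_a(x)f_b(y)$ to $W$ changes it by an arbitrary symmetric matrix $\epsilon$. The determinant of $(\phi_0,\dots,\phi_{N-1})$ in this basis is a polynomial in $\epsilon$. It is not identically zero, since some self-adjoint operator has the constant function as a cyclic vector. Hence, for arbitrarily small $\epsilon$, these $\phi_l$ span $V$. Their span then contains the coordinate functions, which implies \eqref{eq:sep}.
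\end{proof}

\begin{ex}[Dot product kernels]
Let $\mu$ be uniform on $[0,1]^d$ and $W(x,y)=1+\sum_a w_ax_ay_a$, with distinct $w_a>0$. The operator of $W$ sends $\sum_a c_a(x_a-\frac12)$ to $\frac1{12}\sum_a w_ac_ax_a$. Comparing coefficients shows that it has no affine eigenfunction orthogonal to the constants. The $\phi_l$ therefore span the affine functions, and $W$ is separating.
\end{ex}

\subsection{The conditional test and the selected number of blocks}

Let $Z_{n,k}$ be the set of assignments $z$ of the nodes to exactly $k$ nonempty blocks $B_1,\dots,B_k$, up to relabeling. Put $n_i=|B_i|$. Let $n_{ij}$ and $T_{ij}$ be the numbers of dyads and of edges between $B_i$ and $B_j$, or inside $B_i$ when $i=j$. With $m_{uj}=\sum_{v\in B_j}g_{uv}$ and $\hat\theta_{ij}=T_{ij}/n_{ij}$, the statistic of \citet[Section 4]{ABKOP} is
\[
\GoF_z(g)=\sum_{u=1}^n\sum_{j=1}^k\frac{(m_{uj}-n_j\hat\theta_{z_uj})^2}{n_j\hat\theta_{z_uj}},
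\]
where terms with $T_{z_uj}=0$ are zero. Under the Poisson SBM with assignment $z$, conditionally on $T=(T_{ij})$, the edges of each block pair fall independently and uniformly on its dyads. We call this the \emph{fiber law}. The exact $p$-value $p(z,g)$ is the probability, under the fiber law, that the statistic is at least $\GoF_z(g)$.

Fix $\alpha\in(0,1)$. We call $z$ \emph{accepted} if $p(z,G)\ge\alpha$, and define
\[
k^*=\min\{k:\text{some }z\in Z_{n,k}\text{ is accepted}\}.
\]
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\mu$, $W$ and $\alpha$. We write $\asymp$ for equality up to such constants, and ``w.h.p.''\ for ``with probability tending to one.''

\begin{thm}\label{thm:main}
Let $\mu$ have dimension $d$ and let $W$ be separating.
\begin{enumerate}
\item If $d<4$, then $k^*\asymp n^{2d/(d+4)}$ w.h.p.
\item If $d=4$, then $k^*\asymp n$ and $n-k^*\asymp n$ w.h.p.
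\item If $4<d<8$, then $n-k^*\asymp n^{2-d/4}$ w.h.p.
\item If $d=8$, then $n-k^*=O_p(1)$ and $\liminf_n\prob(k^*<n)>0$.
\item If $d>8$, then $k^*=n$ w.h.p.
\end{enumerate}
\end{thm}

\begin{rmk}
The plug-in $p$-value of \citet{ABKOP} is one of the numbers $p(z,G)$, and their partial-Bayes $p$-value is an average of them. Both are therefore below $\alpha$ whenever fewer than $k^*$ blocks are allowed.
\end{rmk}

\section{The goodness-of-fit statistic on a fiber}\label{sec:stat}

In this section $X$ and $z\in Z_{n,k}$ are fixed, and block pairs with no dyads are omitted. Put
\[
q_{ij}=1+\one\{i=j\},\qquad h_{ij}=n_i-q_{ij},\qquad \nu=k(n-k),
\]
so that $\sum_{i,j}h_{ij}\le\nu$. For an ordered pair $(i,j)$ define
\[
D_{ij}=\frac{n_i}{q_{ij}T_{ij}}\sum_{u\in B_i}\Big(m_{uj}-\frac{q_{ij}T_{ij}}{n_i}\Big)^2-h_{ij}
\]
if $T_{ij}>0$, and $D_{ij}=0$ otherwise. Since $\sum_{u\in B_i}m_{uj}=q_{ij}T_{ij}$, the statistic $\GoF_z$ differs by a function of $T$ from
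\[
D(z)=\sum_{i\ne j}D_{ij}+\sum_i(1-1/n_i)D_{ii}.
\]
We may therefore compute $p$-values from $D(z)$. To describe the misspecification, put
\[
\tau_{ij}=\Ex T_{ij},\qquad a_{uj}=\Ex m_{uj}-\frac{q_{ij}\tau_{ij}}{n_i}\quad(u\in B_i),\qquad b(z)=\sum_{u,j}\frac{a_{uj}^2}{n_j}.
\]

Fix $(i,j)$, write $q=q_{ij}$ and $h=h_{ij}$, and condition on $T_{ij}=t\ge1$. The $t$ edges are i.i.d., with dyad probabilities $\lambda_{uv}/\tau_{ij}$. An edge has a set $S$ of $q$ endpoints in $B_i$, which we encode by
\[
\zeta=\sqrt{n_i/q}\,\big(\one_S-(q/n_i)\one\big)\in\mathbb R^{B_i}.
\]
Then $\|\zeta\|^2=h$, and
\begin{equation}\label{eq:U}
D_{ij}=\frac1t\Big\|\sum_{l=1}^t\zeta_l\Big\|^2-h=\frac1t\sum_{l\ne l'}\langle\zeta_l,\zeta_{l'}\rangle.
\end{equation}
Let $\bar\zeta=\Ex\zeta$ and $\Delta_{ij}=\|\bar\zeta\|^2$. It follows that
\begin{equation}\label{eq:mean}
\Ex[D_{ij}\mid T]=(T_{ij}-1)_+\Delta_{ij},\qquad
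\tau_{ij}\Delta_{ij}=\frac{n_i}{q\tau_{ij}}\sum_{u\in B_i}a_{uj}^2\asymp\frac1{n_j}\sum_{u\in B_i}a_{uj}^2.
\end{equation}

With $\kappa=2\lambda_+/\lambda_-$ we have $\prob(u\in S)\le\kappa q/(2n_i)$. Any two possible values $\zeta,\zeta'$ thus satisfy $\langle\zeta,\bar\zeta\rangle\le\kappa-q$ and $\langle\zeta,\zeta'\rangle\ge-q$. Also $\zeta\perp\one$, and $\langle y,\zeta\rangle^2\le n_i\sum_{u\in S}y_u^2$ for $y\perp\one$. Consequently, for every $y$,
\begin{equation}\label{eq:zeta}
\langle\zeta,\zeta'-\bar\zeta\rangle\ge-\kappa,\qquad
\Ex\langle y,\zeta\rangle^2\le\kappa\|y\|^2,\qquad
\Delta_{ij}\le\min(h,\kappa).
\end{equation}

\begin{lemma}\label{lem:cheb}
If $D(z)>0$, then $p(z,G)\le8\nu/D(z)^2$. If $D(z)<0$, then $1-p(z,G)\le8\nu/D(z)^2$.
\end{lemma}

\begin{proof}
Under the fiber law $\bar\zeta=0$, and \eqref{eq:zeta} holds with $\kappa=2$. By \eqref{eq:U}, $D_{ij}$ has mean zero and variance at most $2\Ex\langle\zeta_1,\zeta_2\rangle^2\le4h_{ij}$. Distinct unordered block pairs are independent, so $D(z)$ has variance at most $8\nu$. Apply Chebyshev's inequality.
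\end{proof}

The next result controls the lower tail under the true law. It needs no lower bound on block sizes or edge totals.

\begin{prop}\label{prop:mgf}
There is a constant $\beta_0>0$ such that, for all $X$, $z$ and $0\le\beta\le\beta_0$,
\[
\Ex\big[e^{-\beta D(z)}\mid X\big]\le\exp\big(-c\beta\,b(z)+C\beta^2\nu\big).
\]
\end{prop}

\begin{proof}
Fix $(i,j)$, condition on $T_{ij}=t\ge1$, and write $\Delta=\Delta_{ij}$. For $0\le l\le t$ let
\[
Y_l=\frac1t\|\zeta_1+\dots+\zeta_l+(t-l)\bar\zeta\|^2,
\]
so that $Y_0=t\Delta$ and $Y_t=D_{ij}+h$. With $y=\zeta_1+\dots+\zeta_{l-1}+(t-l)\bar\zeta$,
\[
Y_l-Y_{l-1}=\frac2t\langle y,\zeta_l-\bar\zeta\rangle+\frac{h-\Delta}{t},
\qquad \|y\|^2\le2t(Y_{l-1}+h).
\]
Let $0\le\theta\le1/(2\kappa)$. By \eqref{eq:zeta}, the variable $-2\theta\langle y,\zeta_l-\bar\zeta\rangle/t$ is at most one. Given $\zeta_1,\dots,\zeta_{l-1}$, it has mean zero and variance at most $8\kappa\theta^2(Y_{l-1}+h)/t$. Since $e^x\le1+x+x^2$ for $x\le1$,
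\[
\Ex[e^{-\theta Y_l}\mid\zeta_1,\dots,\zeta_{l-1}]
\le\exp\Big(-\Big(\theta-\frac{8\kappa\theta^2}t\Big)Y_{l-1}-\frac{\theta(h-\Delta)}t+\frac{8\kappa\theta^2h}t\Big).
\]
For $\beta\le1/(16\kappa)$, apply this for $l=t,\dots,1$ with $\theta_l=\beta-8\kappa\beta^2(t-l)/t$. These numbers lie in $[\beta/2,\beta]$ and satisfy $\theta_l-8\kappa\theta_l^2/t\ge\theta_{l-1}$. We obtain
\[
\Ex e^{-\beta Y_t}\le\exp\big(-\theta_0t\Delta-\theta_0(h-\Delta)+8\kappa\beta^2h\big).
\]
Multiplying by $e^{\beta h}$ gives the following bound, which also holds when $T_{ij}=0$:
\[
\Ex[e^{-\beta D_{ij}}\mid T_{ij}]\le\exp\big(-\tfrac12\beta\Delta\,(T_{ij}-1)_++16\kappa\beta^2h\big).
\]

Now $(T_{ij}-1)_+$ is at least the number of dyads of the block pair that carry two or more edges. This number is a sum of $n_{ij}$ independent indicators with means at least $c$. As $\beta\Delta\le1$, averaging yields
\[
\Ex e^{-\beta D_{ij}}\le\exp(-c\beta n_{ij}\Delta_{ij}+C\beta^2h_{ij}).
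\]
Combine $D_{ij}$ and $D_{ji}$ by the Cauchy--Schwarz inequality, and note that the diagonal weights $1-1/n_i$ lie in $[\frac12,1]$. Multiplying over the independent unordered block pairs and using \eqref{eq:mean} proves the claim with $\beta_0=1/(32\kappa)$.
\end{proof}

\section{Power against all block assignments}\label{sec:power}

We now compare $b(z)$ with the $k$-means cost of $z$ in the latent space,
\[
w(z)=\sum_{i=1}^k\frac1{2n_i}\sum_{u,v\in B_i}|X_u-X_v|^2.
\]
The quantity $b(z)$ vanishes exactly when $z$ is an equitable partition of the mean matrix $\Lambda=(\lambda_{uv})$. It is classical that walk counts are constant on the cells of an equitable partition; see \citet{Godsil} for background. The following lemma is a quantitative form of this fact.

\begin{lemma}\label{lem:rigid}
For every kernel, $b(z)\le Cn\,w(z)$. If $W$ is separating, there are events $\mathcal E_n$, determined by $X$, with $\prob(\mathcal E_n)\to1$, on which $b(z)\ge cn\,w(z)$ for all assignments $z$.
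\end{lemma}

\begin{proof}
For $u,u'$ in the same block we have $|\Ex m_{uj}-\Ex m_{u'j}|\le Cn_j|X_u-X_{u'}|$; when that block is $B_j$, the term $\lambda_{uu'}$ cancels. This gives the upper bound.

For the lower bound, define functions on $Q$ by $\hat\phi_0=1$ and
\[
\hat\phi_{l+1}(x)=\frac1n\sum_{v=1}^nW(x,X_v)\hat\phi_l(X_v)-\frac1nW(x,x)\hat\phi_l(x).
\]
The vector $f_l=(\Lambda/n)^l\one$ has entries $\hat\phi_l(X_u)$. By induction and the uniform law of large numbers, applied to $W(x,y)\phi_l(y)$ and its gradient in $x$, we have $\hat\phi_l\to\phi_l$ in $C^1(Q)$ almost surely. Hence w.h.p.\ \eqref{eq:sep} holds for the $\hat\phi_l$ with a smaller constant. Call this event $\mathcal E_n$.

Let $\Pi$ be the orthogonal projection onto vectors that are constant on the blocks of $z$. Then
\[
b(z)=\|(I-\Pi)\Lambda\Pi\|_F^2,\qquad\text{and on $\mathcal E_n$,}\quad w(z)\le C\sum_{l=1}^L\|(I-\Pi)f_l\|^2.
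\]
We have $\|\Lambda/n\|\le\lambda_+$. Splitting $f_l=\Pi f_l+(I-\Pi)f_l$ gives
\[
\|(I-\Pi)f_{l+1}\|\le\lambda_+^l\sqrt{b(z)/n}+\lambda_+\|(I-\Pi)f_l\|.
\]
Since $(I-\Pi)f_0=0$, it follows that $\|(I-\Pi)f_l\|\le l\lambda_+^{l-1}\sqrt{b(z)/n}$. Thus $w(z)\le Cb(z)/n$.
\end{proof}

A union bound over $k^n$ assignments would be too wasteful. We weight the assignments by their cost instead.

\begin{lemma}\label{lem:count}
For $1\le k<n$ and $r>0$,
\[
\Ex\sum_{z\in Z_{n,k}}e^{-w(z)/r^2}\le\Big(\frac{Cnkr^d}{n-k}\Big)^{n-k}.
\]
\end{lemma}

\begin{proof}
By averaging, one can choose $v_i\in B_i$ so that $\sum_i\sum_{u\in B_i}|X_u-X_{v_i}|^2\le2w(z)$. An assignment is determined by its set $R$ of representatives and a map from the other nodes to $R$. The sum is therefore at most
\[
\sum_{|R|=k}\ \prod_{u\notin R}\ \sum_{v\in R}e^{-|X_u-X_v|^2/(2r^2)}.
\]
Given $(X_v)_{v\in R}$, the factors are independent, and each has mean at most $Ckr^d$ by \eqref{eq:dim}. Finally, $\binom nk\le(en/(n-k))^{n-k}$.
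\end{proof}

\begin{thm}[Number of accepted assignments]\label{thm:count}
Let $W$ be separating, and let $N_k$ be the number of accepted assignments in $Z_{n,k}$. For every $1\le k<n$,
\[
\Ex[N_k\one_{\mathcal E_n}]\le\Big(\frac{C\,k^{1+d/4}\,n^{1-d/2}}{n-k}\Big)^{n-k}.
\]
\end{thm}

\begin{proof}
An accepted assignment has $D(z)\le\sqrt{8\nu/\alpha}$ by Lemma~\ref{lem:cheb}. Proposition~\ref{prop:mgf}, Lemma~\ref{lem:rigid} and Markov's inequality show that, on $\mathcal E_n$ and for $0\le\beta\le\beta_0$,
\begin{equation}\label{eq:accept}
\prob(z\text{ is accepted}\mid X)\le\exp\big(C\beta\sqrt\nu+C\beta^2\nu-c\beta n\,w(z)\big).
\end{equation}
Take $\beta=\beta_0/\sqrt k$. The right side is then at most $C^{n-k}e^{-w(z)/r^2}$, where $r^2=\sqrt k/(c\beta_0n)$. Apply Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of the lower bounds on $k^*$ in Theorem~\ref{thm:main}]
Suppose $d\le4$. For a small constant $c$ and all $k\le cn^{2d/(d+4)}$, the bound of Theorem~\ref{thm:count} is at most $2^{-n/2}$. Summing over $k$ shows that w.h.p.\ no such assignment is accepted.

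Suppose $d>4$. Putting $j=n-k$ and using $k\le n$ gives, for every $j_0\ge1$,
\[
\prob(n-k^*\ge j_0)\le\prob(\mathcal E_n^c)+\sum_{j\ge j_0}\big(Cn^{2-d/4}/j\big)^j.
\]
For $d<8$ take $j_0=\lceil2Cn^{2-d/4}\rceil$. For $d=8$ let $j_0$ be large and fixed. For $d>8$ take $j_0=1$.
\end{proof}

\section{Block assignments that pass the test}\label{sec:pass}

The two propositions of this section hold for every kernel and complete the proof of Theorem~\ref{thm:main}. Both start from a partition of the latent space. For small $r$, the Voronoi regions of a maximal $r$-separated subset of $\Xcal$ have diameter at most $2r$. By \eqref{eq:dim}, each has measure $\asymp r^d$, so there are $\asymp r^{-d}$ of them. A \emph{cell at scale $r$} is the set of nodes whose positions lie in one region.

\begin{lemma}\label{lem:cells}
Let $r=r_n\to0$.
\begin{enumerate}
\item If $nr^d\ge n^\epsilon$ for a fixed $\epsilon>0$, then w.h.p.\ every cell has size $\asymp nr^d$.
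\item Suppose $nr^d\le1$, and let $N$ count the cells containing at least two of the first $\lfloor n/2\rfloor$ nodes. If $n^2r^d\to\infty$, then $N\ge cn^2r^d$ w.h.p. If $n^2r^d=1$, then $\liminf_n\prob(N\ge1)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from Chernoff's inequality. For the second, each cell is counted with probability at least $c(nr^d)^2$, so $\Ex N\ge cn^2r^d$. Increasing functions of distinct multinomial counts are nonpositively correlated \citep{JoagDev}. Hence $\operatorname{Var}N\le\Ex N$, and both conclusions follow by the second moment method.
\end{proof}

\subsection{Merging pairs in dimensions four to eight}

\begin{prop}\label{prop:pairs}
If $4\le d<8$, then $n-k^*\ge cn^{2-d/4}$ w.h.p. If $d=8$, then $\liminf_n\prob(k^*<n)>0$.
\end{prop}

\begin{proof}
Take $r=n^{-1/4}$ and condition on $X$. From each cell counted in Lemma~\ref{lem:cells}(2), choose one \emph{candidate pair} among the first $\lfloor n/2\rfloor$ nodes. Let $U$ be the set of the last $\lceil n/2\rceil$ nodes.

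A block $B=\{u,u'\}$ and a singleton block $\{v\}$ contribute to $D(z)$ the term
\[
D_{Bv}=\frac{(G_{uv}-G_{u'v})^2}{G_{uv}+G_{u'v}}-1,
\]
read as zero when both counts vanish. For a candidate pair, its mean lies in $[0,Cr^2]$ by \eqref{eq:mean}. Its third absolute moment is bounded. Its variance is bounded below, since it takes each of the values $0$ and $-1$ with probability at least $c$. Thus $Y_B=\sum_{v\in U}D_{Bv}$ has mean $O(\sqrt n)$ and variance $\asymp n$. By the Berry--Esseen theorem, for each fixed $A$ and all large $n$,
\[
\prob(Y_B\le-A\sqrt n\mid X)\ge c(A)>0.
\]
Retain the candidates for which this event occurs. They are retained independently. If $M$ is their number, then $M\ge c'(A)n^{2-d/4}$ w.h.p.\ when $d<8$, and $M\ge1$ with probability bounded below when $d=8$.

Suppose $M\ge1$. Let $z$ have the retained pairs as blocks and all other nodes as singletons, so $\nu\le Mn$. Then $D(z)=\sum_{B\text{ retained}}Y_B+D'$, where $D'$ involves only dyads with both ends outside $U$. These dyads are independent of the selection. Given the selection, $D'$ is a sum of at most $Mn$ independent terms, each with mean at most $Cr^2$ and variance at most $C$. By Chebyshev's inequality there is a constant $A'$, independent of $A$, such that $D'\le A'M\sqrt n$ with conditional probability at least $1-1/(2M)$.

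Choose $A=A'+\sqrt{8/(1-\alpha)}$. On this event $D(z)\le-\sqrt{8\nu/(1-\alpha)}$, so $z$ is accepted by Lemma~\ref{lem:cheb}. It has $n-M$ blocks.
\end{proof}

\subsection{Splitting cells below dimension four}

With $K$ cells as blocks, the misspecification adds at most order $n^2K^{-2/d}$ to the mean of the statistic. We show that splitting each cell in two, in a way adapted to the noise, subtracts order $n\sqrt K$. These orders agree at $K=n^{2d/(d+4)}$. The split uses the sequential choice of signs familiar from the Sherrington--Kirkpatrick model \citep{ALR}.

\begin{prop}\label{prop:split}
If $d<4$, then w.h.p.\ some assignment with at most $Cn^{2d/(d+4)}$ blocks has $p(z,G)\ge1-C/n$.
\end{prop}

We set up the notation for two lemmas. Fix $\delta\in(0,1)$, to be chosen at the end, and put
\[
K=(n/\delta)^{2d/(d+4)},\qquad r=K^{-1/d},\qquad s=n/K,\qquad\text{so that}\quad nr^2=\delta\sqrt K.
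\]
Both $K$ and $s$ grow as positive powers of $n$. The constants in the two lemmas do not depend on $\delta$. By Lemma~\ref{lem:cells}, we may condition on an $X$ for which there are $\asymp K$ cells at scale $r$, each of size $\asymp s$.

A \emph{split} is a vector $\sigma\in\{\pm1\}^n$ whose sum over each cell has absolute value at most one. It defines an assignment $z_\sigma$ with two blocks in each cell. Put
\[
\xi_{uv}=G_{uv}-\lambda_{uv},\qquad
\eta_{uj}=\sum_{v\in B_j}\xi_{uv},\qquad
\rho_{uJ}=\Big(\sum_{v\in J}\lambda_{uv}\Big)^{-1}\asymp\frac1s,
\]
where $J$ denotes a cell, and define
\[
H(\sigma)=\sum_J\ \sum_{B_j\subset J}\ \sum_{u\notin J}2\rho_{uJ}(\eta_{uj}^2-m_{uj}).
\]

\begin{lemma}\label{lem:approx}
W.h.p., simultaneously for all splits, $D(z_\sigma)\le H(\sigma)+(C\delta+o(1))n\sqrt K$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.}
Call a quantity \emph{negligible} if it is $O(n^{-A})$ for every $A$. The probability that some $G_{uv}$ exceeds $\log n$ is negligible. Let $\prob'$ be the law conditioned on all counts being at most $\log n$. Under $\prob'$ the counts remain independent. The mean of any variable with polynomially bounded second moment changes negligibly.

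By Hoeffding's inequality, a sum of $N$ distinct variables $\xi_{uv}$ has sub-Gaussian norm $O(\sqrt N\log n)$ under $\prob'$, so its square has sub-exponential norm $O(N\log^2n)$. We use Bernstein's inequality in the following form \citep[Section 2.8]{Vershynin}. A sum of $N$ independent variables with sub-exponential norms at most $M$ exceeds its mean by more than
\begin{equation}\label{eq:bern}
CM(\sqrt{Nx}+x)
\end{equation}
with probability at most $e^{-x}$, for $x\ge1$.

\emph{Step 2: a bound for single terms.}
Let $I,J$ be cells and $B\subseteq J$. Applying \eqref{eq:bern} with $x=2|J|$ gives
\[
\sum_{u\in I}\Big(\sum_{v\in B}\xi_{uv}\Big)^2\le Cs^2\log^2n
\]
with $\prob'$-probability at least $1-2e^{-2|J|}$. When $I=J$, treat $v<u$ and $v>u$ separately to obtain independent summands. Outside an event of negligible probability, the bound therefore holds for all $I,J,B$.

In that case, for every split and all $i,j$, we have $|T_{ij}-\tau_{ij}|\le Cs^{3/2}\log n$, and so $T_{ij}\asymp s^2$. Moreover $|a_{uj}|\le Csr$ and $sr^2\le1$. Hence, for large $n$,
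\begin{equation}\label{eq:crude}
|D_{ij}|\le Cs+\frac Cs\sum_{u\in B_i}(a_{uj}^2+\eta_{uj}^2)\le s\log^3n.
\end{equation}
The terms with both blocks in the same cell thus total $O(n\log^3n)=o(n\sqrt K)$.

\emph{Step 3: blocks in different cells.}
Fix a split. Let $B_i\subset I$ and $B_j\subset J$ with $I\ne J$, and write $T=T_{ij}$ and $\tau=\tau_{ij}$. With all sums over $u\in B_i$, expanding the square gives
\[
TD_{ij}=n_i\sum a_{uj}^2+2n_i\sum a_{uj}\eta_{uj}+n_i\sum(\eta_{uj}^2-m_{uj})+T-(T-\tau)^2.
\]
Since $D_{ij}=TD_{ij}/\tau+D_{ij}(1-T/\tau)$, we obtain
\[
D_{ij}=\sum2\rho_{uJ}(\eta_{uj}^2-m_{uj})+\tau\Delta_{ij}+E^{(1)}_{ij}+E^{(2)}_{ij}+E^{(3)}_{ij}+E^{(4)}_{ij},
\]
where
\begin{align*}
E^{(1)}_{ij}&=\frac{2n_i}\tau\sum a_{uj}\eta_{uj},&
E^{(2)}_{ij}&=\sum\Big(\frac{n_i}\tau-2\rho_{uJ}\Big)(\eta_{uj}^2-m_{uj}),\\
E^{(3)}_{ij}&=\frac{T-(T-\tau)^2}\tau,&
E^{(4)}_{ij}&=D_{ij}\Big(1-\frac T\tau\Big).
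\end{align*}
Summed over $(i,j)$, the first term gives $H(\sigma)$. By \eqref{eq:mean}, the second gives at most $Cn^2r^2=C\delta n\sqrt K$.

Before truncation, the first three errors have mean zero. By \eqref{eq:mean} and the identity $\Ex T(T-1)=\tau^2$, the fourth has mean $(\Ex(T-1)_+-\tau)\Delta_{ij}\le0$. In view of \eqref{eq:crude}, we may replace it by $E^{(4)}_{ij}\one\{|D_{ij}|\le s\log^3n\}$. As $|D_{ij}|\le n(T+1)$, this changes its mean negligibly. So under $\prob'$, each of the four total errors has mean at most a negligible quantity.

Order the cells, and treat $I<J$ and $I>J$ separately. Each total error is then a sum of independent variables, as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Error & Summands indexed by & $N$ & $M$\\ \hline
$E^{(1)}$ & dyads & $O(n^2)$ & $O(r\log n)$\\
$E^{(2)}$ & $(u,j)$ & $O(nK)$ & $O((r+1/s)\log^2n)$\\
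$E^{(3)}$ & $(i,j)$ & $O(K^2)$ & $O(\log^2n)$\\
$E^{(4)}$ & $(i,j)$ & $O(K^2)$ & $O(\log^4n)$\\ \hline
\end{tabular}
\end{center}
The second row uses $n_i/\tau=2\rho_{uJ}(1+O(r+1/s))$. The last uses that $1-T/\tau$ has sub-Gaussian norm $O(s^{-1}\log n)$. Since $r\sqrt n\le K^{1/4}$, every row satisfies $M(\sqrt{Nn}+n)=o(n\sqrt K)$. Apply \eqref{eq:bern} with $x=n$ and take a union bound over the at most $2^n$ splits.
\end{proof}

\begin{lemma}\label{lem:greedy}
W.h.p.\ some split has $H(\sigma)\le-cn\sqrt K$.
\end{lemma}

\begin{proof}
For $v\in J$ let $y_v=(\sqrt{\rho_{uJ}}\,\xi_{uv})_{u\notin J}$. The parallelogram identity gives
\begin{equation}\label{eq:H}
H(\sigma)=\sum_J\sum_{u\notin J}\rho_{uJ}\Big[\Big(\sum_{v\in J}\xi_{uv}\Big)^2-2\sum_{v\in J}G_{uv}\Big]+\sum_J\Big\|\sum_{v\in J}\sigma_vy_v\Big\|^2.
\end{equation}

Fix $J$. Group its nodes into $\ell=\lfloor|J|/2\rfloor$ pairs $(v_l,v_l')$, and put $x_l=y_{v_l}-y_{v_l'}$. If a node $v$ is left over, set $\sigma_v=1$ and $x_0=y_v$; otherwise set $x_0=0$. Starting from $V_0=x_0$, choose the sign $\sigma_{v_l}=-\sigma_{v_l'}$ so that $\sigma_{v_l}\langle V_{l-1},x_l\rangle\le0$, and let $V_l=V_{l-1}+\sigma_{v_l}x_l$. Then
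\[
\Big\|\sum_{v\in J}\sigma_vy_v\Big\|^2=\sum_{l=0}^\ell\|x_l\|^2-2\Gamma_J,
\qquad\Gamma_J=\sum_{l=1}^\ell|\langle V_{l-1},x_l\rangle|.
\]
Substituting into \eqref{eq:H} gives $H(\sigma)=H_0-2\sum_J\Gamma_J$, where $H_0$ does not depend on the chosen signs. It is a sum of $O(nK)$ terms indexed by $(u,J)$, each with mean $1-2+1=0$ and bounded variance. The terms in which the cell of $u$ precedes $J$ are independent, and so are the others. Hence $H_0=O_p(\sqrt{nK})$.

It remains to bound $\Gamma_J$ from below. The vectors $x_1,\dots,x_\ell$ have independent centered coordinates, with variances $\asymp1/s$ and fourth moments $O(1/s^2)$, and $x_l$ is independent of the preceding steps. By the Paley--Zygmund inequality, given those steps,
\[
|\langle V_{l-1},x_l\rangle|\ge c\|V_{l-1}\|/\sqrt s
\]
with probability at least $c$. So with probability $1-o(1)$ this holds for at least $cs$ indices $l>\ell/2$. By Chebyshev's inequality, with probability $1-o(1)$ we also have $\sum_{l\le\ell/2}\|x_l\|^2\ge c_1n$ for a constant $c_1>0$.

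Suppose both events occur. If $\Gamma_J>c_1n/4$, then $\Gamma_J\ge c\sqrt{ns}$. Otherwise $\|V_{l-1}\|^2\ge c_1n-2\Gamma_J\ge c_1n/2$ for every $l>\ell/2$, and again $\Gamma_J\ge cs\sqrt{n/s}=c\sqrt{ns}$. These estimates are uniform in $J$. By Markov's inequality, w.h.p.\ at least half of the cells satisfy this bound. Thus $\sum_J\Gamma_J\ge cK\sqrt{ns}=cn\sqrt K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
For a sufficiently small fixed $\delta$, Lemmas~\ref{lem:approx} and~\ref{lem:greedy} give w.h.p.\ a split with $D(z_\sigma)\le-cn\sqrt K$. It has $O(K)$ blocks, so $\nu\le CnK$. Lemma~\ref{lem:cheb} gives $1-p(z_\sigma,G)\le C/n$.
\end{proof}

\section{Block assignments chosen without the tested edges}\label{sec:external}

Both constructions above exploit the noise in $G$. We now determine what is possible without doing so.

\begin{defn}
A random assignment $z$ is \emph{external} if $z$ and $G$ are conditionally independent given $X$.
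\end{defn}

This includes assignments computed from the true positions. It also includes those estimated from one part of a Poisson-thinned network and tested on the other part \citep{Neufeld}.

\begin{thm}\label{thm:external}
Let $\mu$ have dimension $d$ and let $W$ be separating. For a sequence $k=k_n$ with $1\le k<n$, put
\[
\gamma_n=\frac{k}{n-k}\,n^{(4-2d)/(d+4)}.
\]
\begin{enumerate}
\item If $\gamma_n\to0$, then $p(z,G)\to0$ in probability for every external assignment with at most $k$ blocks.
\item If $\gamma_n\to\infty$, there is an assignment determined by $X$, with at most $k$ blocks, for which $p(z,G)$ converges in law to the uniform distribution on $[0,1]$.
\end{enumerate}
\end{thm}

The threshold is thus $k\asymp n^{3d/(d+4)}$ for $d\le2$, and $n-k\asymp n^{(8-d)/(d+4)}$ for $2\le d<8$.

\begin{proof}
(1) Take $\beta=\beta_0/\sqrt\nu$ in \eqref{eq:accept}. On $\mathcal E_n$, given $X$ and $z$, the probability of acceptance is at most $C\exp(-cn\,w(z)/\sqrt\nu)$. Fix $A>0$. For $k'\le k$, apply Lemma~\ref{lem:count} with $r^2=(A/n)\sqrt{k'/(n-k')}$. The expected number of $z\in Z_{n,k'}$ with $n\,w(z)\le A\sqrt\nu$, that is, with $w(z)\le(n-k')r^2$, is at most
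\[
\big(CA^{d/2}\gamma_n^{1+d/4}\big)^{n-k'}.
\]
The sum over $k'$ tends to zero. Since $A$ and $\alpha$ are arbitrary, the claim follows.

(2) The hypothesis forces $d<8$. We first construct $z$, using a single block on the event of probability $o(1)$ where the construction fails.

If $d<2$, then $k/n^{3d/(d+4)}\to\infty$. Choose $K=o(k)$ such that $K/n^{3d/(d+4)}$ tends to infinity and is at most $\log n$. Let the blocks be the cells at scale $r=K^{-1/d}$. They have sizes $\asymp s=n/K$, and $\nu\asymp nK$.

If $2\le d<8$, choose an integer $m\ge n-k$ with $m\to\infty$ and $m=o(n^{(8-d)/(d+4)})$. At scale $r=C(m/n^2)^{1/d}$, Lemma~\ref{lem:cells} supplies $m$ disjoint pairs, each within a cell. Let these be the only blocks that are not singletons. Then $\nu\asymp mn$.

By Lemma~\ref{lem:rigid}, $b(z)$ is at most $Cn^2r^2$ in the first case and $Cnmr^2$ in the second. In both cases $b(z)=o(\sqrt\nu)$.

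Condition on $X$ and $T$. The dyad probabilities of each edge are $(1+O(r))/n_{ij}$. We may therefore couple $G$, edge by edge, with a network $G'$ having the fiber law, so that each edge is moved with probability $O(r)$. Use primes for quantities computed from $G'$. By \eqref{eq:U}, when $T_{ij}=t\ge1$,
\[
D_{ij}-D'_{ij}=\frac1t\sum_{l\ne l'}F_{ll'},\qquad
F_{12}=\langle\zeta_1,\zeta_2\rangle-\langle\zeta_1',\zeta_2'\rangle.
\]
The conditional mean of $F_{12}$ given $(\zeta_1,\zeta_1')$ is $\langle\zeta_1,\bar\zeta\rangle$, whose variance is at most $\kappa\Delta_{ij}$. Writing $F_{12}=\langle\zeta_1-\zeta_1',\zeta_2\rangle+\langle\zeta_1',\zeta_2-\zeta_2'\rangle$ and using \eqref{eq:zeta} gives $\Ex F_{12}^2\le Crh_{ij}$. The variance formula for $U$-statistics now bounds the variance of $D_{ij}-D_{ij}'$ by $C(t\Delta_{ij}+rh_{ij})$. Its mean lies in $[0,t\Delta_{ij}]$. Since $\Ex[\sum T_{ij}\Delta_{ij}\mid X]\le Cb(z)$, we conclude that
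\begin{equation}\label{eq:couple}
D(z)-D'(z)=o_p(\sqrt\nu).
\end{equation}

Finally we show that the fiber law is spread out on the scale $\sqrt\nu$. We use the Kolmogorov--Rogozin inequality \citep[Chapter 2]{Petrov}: if each of $N$ independent variables gives mass at most $1-c$ to every interval of length $\ell$, then their sum gives mass $O(\ell'/(\ell\sqrt N))$ to every interval of length $\ell'\ge\ell$. Under the fiber law all the $D'_{ij}$ are independent, because the two endpoints of an edge between distinct blocks are independent.

In the first case, w.h.p.\ all $T_{ij}\asymp s^2$. For $i\ne j$, $D_{ij}'$ is a centered Pearson statistic with $n_i$ equiprobable categories. By \citet{Morris}, $D_{ij}'/\sqrt{2n_i}$ is asymptotically standard normal along any sequence with $n_i\to\infty$ and $T_{ij}/n_i$ bounded below. So we may take $\ell=\sqrt s$ and $N\asymp K^2$. In the second case, w.h.p.\ there are $N\asymp mn$ combinations of a pair and a singleton with $T_{ij}=2$. Each has $D_{ij}'=\pm1$ with equal probabilities, and we take $\ell=1$.

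In both cases, for each fixed $\epsilon>0$, w.h.p.\ the conditional law of $D'(z)$ gives mass at most $C\epsilon$ to every interval of length $\epsilon\sqrt\nu$. Its largest atom tends to zero, so $p(z,G')$ is asymptotically uniform. By \eqref{eq:couple}, $p(z,G)-p(z,G')\to0$ in probability.
\end{proof}

\section{Discussion}\label{sec:discussion}

For a latent position network, the smallest accepted number of blocks reflects the sample size and the latent dimension. Indeed, for $d<8$, Theorem~\ref{thm:main} shows that
\[
\frac{\log\big(k^*/(n-k^*)\big)}{\log n}\ \xrightarrow{\,p\,}\
\begin{cases}(d-4)/(d+4),&d\le4,\\ (d-4)/4,&4\le d<8,\end{cases}
\]
and this limit determines $d$. Continuous heterogeneity is therefore one possible reason for the large block counts reported by \citet{ABKOP}. Our results are asymptotic and leave constants unspecified, so they do not establish that explanation for those two networks.

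The test also works at a different resolution from histogram estimation. Balancing the usual approximation error $k^{-2/d}$ against the variance $k^2/n^2$ suggests $n^{d/(d+1)}$ blocks; see \citet{Olhede} and \citet{Gao} for $d=1$. The order of $k^*$ is smaller than this when $d<2$ and larger when $d>2$.

Our accepted assignments are built from the latent positions. We do not know where a practical estimator, such as variational EM, falls relative to the thresholds of Theorems~\ref{thm:main} and~\ref{thm:external}. Algorithms that search directly for nearly equitable partitions, such as those of \citet{Scholkemper}, are natural candidates for approaching $k^*$.

Three extensions remain open. The first is to sparse networks, where many block pairs carry at most one edge and contribute nothing to $D(z)$. The second is to kernels that are not separating, for which we have only the upper bounds on $k^*$. The third is to Bernoulli dyads. There the transition at dimension eight cannot persist: with one block of size two and all other blocks singletons, the statistic is constant on each fiber, so $n-1$ blocks are always accepted.

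\end{document}
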